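\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\tri}[1]{\|{#1}\|_{\triangledown}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nSG}{\mathrm{nSG}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}

\begin{document}

\title{A Note on Polynomials of Vector Martingales with SubGaussian Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the dimension $d$ affects the concentration of polynomials in martingale differences with subGaussian norm. Rotation-invariant polynomials of degree $2m$ reduce exactly to dimension $m$. Off-diagonal quadratic forms satisfy a dimension-free bound that is tight for every coefficient matrix. For general multilinear polynomials of degree $k$, we prove a Hoeffding type bound with a factor $(\log d)^{(k-2)/2}$, and show that this factor is necessary.
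\end{abstract}

\section{Introduction}
In stochastic optimization and sequential statistics, one often knows how long a noise vector can be, but not where it points. Jin, Netrapalli, Ge, Kakade and Jordan \cite{JNGKJ} describe such noise as follows.
\begin{definition}
A zero-mean random vector $X\in\R^d$ is \emph{norm-subGaussian}, or $\nSG(\sigma)$, if
\[
\Pr(\norm{X}\ge t)\le 2e^{-t^2/(2\sigma^2)}\qquad\text{for all }t>0.
\]
\end{definition}
They show that a sum of conditionally $\nSG(\sigma_i)$ martingale differences has norm at most $c\sqrt{\sum_i\sigma_i^2\log(2d/\delta)}$ with probability $1-\delta$, and they also treat random $\sigma_i$. For sums, $d$ can be removed by the methods of Kallenberg and Sztencel \cite{KS} or Pinelis \cite{Pin}; see \cite{JS} for recent refinements with bounded increments.

The model lets the \emph{direction} of each vector depend arbitrarily on the past. A sum gains little from this freedom, but a product of several vectors can gain a lot. We therefore ask: \emph{which polynomials of a norm-subGaussian martingale concentrate independently of the dimension?} We give three answers.
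\begin{enumerate}
\item Every polynomial of degree $m$ in the inner products $\la X_i,X_j\ra$ is, path by path, a bounded signed average of the same polynomial over martingales in $\R^m$ (Theorem~\ref{thm:reduce}). If it is homogeneous and multilinear in the $X_i$, its worst-case moments are those of independent Gaussian vectors in $\R^m$, up to factors depending only on $m$ (Corollary~\ref{cor:gauss}).
\item For every off-diagonal quadratic form we find the worst-case deviations up to absolute constants (Theorems~\ref{thm:quad} and~\ref{thm:quadlow}). They involve a norm that depends on the direction of time. Random $\sigma_i$ cost a factor $\sqrt{\log n}$, which is necessary. For sums, the cost in \cite{JNGKJ} is only an iterated logarithm.
\item From degree three on, the dimension does enter. In the Hoeffding type bound of degree $k$, exactly $k-2$ of the $k$ factors $\sqrt{\log(2/\delta)}$ must be replaced by $\sqrt{\log(2d/\delta)}$ (Theorem~\ref{thm:high}).
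\end{enumerate}

The closest earlier results are the reduction in \cite{KS}, which reproduces the lengths of a martingale and of its increments in $\R^2$, and the Hanson--Wright inequality \cite{HW,RV} with its extensions \cite{HKZ,Lat,ALM,BMM}. Gaussian bounds pass to martingales by replacing one increment at a time \cite{KW,Zie}. This treats an $\nSG(\sigma)$ vector as merely $\sigma$-subGaussian, and loses powers of $d$. The dimension-free inequality of Chen and Yang \cite{CY} requires independent vectors that are subGaussian with respect to a fixed covariance operator. For a standard Gaussian variable times a uniformly random unit vector, which is $\nSG(1)$, any such operator has trace at least $d$.

\textbf{Organization}: Section~\ref{sec:prop} proves three properties of norm-subGaussian martingales. Section~\ref{sec:main} contains the results on polynomials, and Section~\ref{sec:conc} discusses what remains open.

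\section{Norm SubGaussian Martingales}\label{sec:prop}
Throughout, $c$ is an absolute constant that may change from line to line, and $0/0=0$. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{W}_{L_p}=(\E\norm{W}^p)^{1/p}$. The letters $g$ and $\varepsilon$, with or without indices, denote independent standard Gaussian variables and uniform signs. By Jensen's inequality,
\begin{equation}\label{eq:gauss}
\Pr(|g|\ge t)=e^{-t^2/2}\,\E e^{-t|g|}\ge e^{-t-t^2/2}\qquad(t\ge0).
\end{equation}
We work under the hypothesis of \cite{JNGKJ}, allowing any filtration $\F_0\subseteq\dots\subseteq\F_n$. Write $\E_i=\E[\,\cdot\mid\F_i]$.

\begin{condition}\label{cond}
The sequence $X=(X_1,\dots,X_n)$ in $\R^d$ is adapted, each $\sigma_i\ge0$ is $\F_{i-1}$-measurable, and
\[
\E_{i-1}X_i=0,\qquad \Pr(\norm{X_i}\ge t\mid\F_{i-1})\le2e^{-t^2/(2\sigma_i^2)}\quad\text{for all }t>0.
\]
When $\sigma_i=0$, this means $X_i=0$.
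\end{condition}
Put $r_i=\norm{X_i}/\sigma_i$. Integrating the tail gives
\begin{equation}\label{eq:basic}
\E_{i-1}r_i^2\le4,\qquad \E_{i-1}e^{r_i^2/4}\le3.
\end{equation}

The first lemma says that, for any convex function, the worst norm-subGaussian vector is essentially a Gaussian on a line.

\begin{lemma}\label{lem:line}
Let $X\in\R^d$ be zero-mean $\nSG(\sigma)$, and let $\Gamma\sim N(0,I_d)$. For every convex $\Psi:\R^d\to[0,\infty)$,
\[
\E\Psi(X)\le\sup_{\norm{u}=1}\E\Psi(24\sigma gu)\le\E\Psi(24\sigma\Gamma).
\]
\end{lemma}
\begin{proof}
The second inequality is Jensen's, conditionally on $\la u,\Gamma\ra$. For the first, take $\sigma=1$ and let $W=X-X'$, with $X'$ an independent copy. Then $\E\Psi(X)\le\E\Psi(W)$, and $\E e^{\norm{W}^2/16}\le(\E e^{\norm{X}^2/8})^2\le3$.

Both $W$ and $gu$ are symmetric. To compare them we may therefore replace $\Psi$ by its even part minus $\Psi(0)$. Now $\Psi$ is nonnegative, vanishes at $0$, and is nondecreasing along rays. Let $S=\sup_u\E\Psi(24gu)$, and let $w=ru$ with $r\ge0$ and $\norm{u}=1$. If $r\le4$, then $S\ge\Psi(24\,\E|g|\,u)\ge\Psi(3w)$. If $r>4$, then \eqref{eq:gauss} gives
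\[
S\ge\Psi(3w)\Pr(|g|\ge r/8)\ge\Psi(3w)e^{-r^2/16}.
\]
Hence $\E\Psi(W)\le\frac13\E\Psi(3W)\le\frac13S\,\E e^{\norm{W}^2/16}\le S$.
\end{proof}

The next lemma says that the class is nearly closed under conditioning. It follows the entropy approach of Marton \cite{Mar} and Talagrand \cite{Tal}, with a truncation of the likelihood ratio in place of a coupling.

\begin{lemma}[Conditioning]\label{lem:cond}
Let $X$ satisfy Condition~\ref{cond}, let $E\in\F_n$ have positive probability, and let $\tP=\Pr(\,\cdot\mid E)$. Under $\tP$ we can write $X_i=Y_i+\sigma_iH_i$, where $Y$ satisfies Condition~\ref{cond} with parameters $8\sigma_i$, the sequence $H$ is adapted, and
\[
\tE\sum_{i=1}^n\norm{H_i}^2\le c\log\frac1{\Pr(E)}.
\]
\end{lemma}
\begin{proof}
Let $M_i=\Pr(E\mid\F_i)/\Pr(E)$. Let $f_i=M_i/M_{i-1}$, with $f_i=1$ if $M_{i-1}=0$. Then $\E_{i-1}f_i=1$, and $\tE_{i-1}\zeta=\E_{i-1}[f_i\zeta]$ for $\F_i$-measurable $\zeta$. The entropies $h_i=\E_{i-1}[f_i\log f_i]\ge0$ satisfy
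\begin{equation}\label{eq:chain}
\tE\sum_ih_i=\E[M_n\log M_n]-\E[M_0\log M_0]\le\log\frac1{\Pr(E)}.
\end{equation}
Let $B_i=\{\log f_i>1+r_i^2/8\}$, and define
\[
X_i'=X_i1_{B_i^c},\qquad X_i''=X_i1_{B_i},\qquad Y_i=X_i'-\tE_{i-1}X_i'.
\]
By \eqref{eq:basic}, $\tE_{i-1}e^{\norm{X_i'}^2/(8\sigma_i^2)}\le1+e\,\E_{i-1}e^{r_i^2/4}\le10$. Jensen's inequality gives $\tE_{i-1}e^{\norm{Y_i}^2/(16\sigma_i^2)}\le100$, and then $\tE_{i-1}e^{\norm{Y_i}^2/(128\sigma_i^2)}\le2$. So $Y_i$ is conditionally $\nSG(8\sigma_i)$.

The remainder is $X_i-Y_i=(X_i''-\tE_{i-1}X_i'')+m_i$, where $m_i=\tE_{i-1}X_i$. Since $f\log f-f+1\ge0$,
\[
\tE_{i-1}\norm{X_i''}^2\le8\sigma_i^2\,\E_{i-1}[f_i(\log f_i-1)_+]\le8\sigma_i^2\,\E_{i-1}[f_i\log f_i-f_i+1]=8\sigma_i^2h_i.
\]
The entropy inequality and Lemma~\ref{lem:line} give, for all $v\in\R^d$,
\[
\la v,m_i\ra\le h_i+\log\E_{i-1}e^{\la v,X_i\ra}\le h_i+c\sigma_i^2\norm{v}^2.
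\]
Optimizing over $v$ yields $\norm{m_i}^2\le c\sigma_i^2h_i$. Thus $\tE_{i-1}\norm{X_i-Y_i}^2\le c\sigma_i^2h_i$, and \eqref{eq:chain} finishes the proof.
\end{proof}

As noted in the introduction, there need not be a fixed covariance proxy of small trace. There is always a random one. Like the normalizer of Bercu and Touati \cite{BT}, it has an observed part and a predictable part.

\begin{lemma}[Random covariance proxy]\label{lem:proxy}
Let $X$ satisfy Condition~\ref{cond}. There are adapted positive semidefinite matrices $C_i$ with $\tr\, C_i\le4\sigma_i^2$ such that, for all fixed $B_1,\dots,B_n\in\R^{d\times d}$ and $t>0$,
\[
\Pr\Big(\Big\|\sum_iB_iX_i\Big\|>28\,t\Big(\sum_i\tr(B_iC_iB_i^\top)\Big)^{1/2}\Big)\le12n^2e^{-t^2}.
\]
\end{lemma}
\begin{proof}
Let $U_i=X_i/\norm{X_i}$ and $C_i=\sigma_i^2\big(U_iU_i^\top+\E_{i-1}[e^{r_i^2/4}U_iU_i^\top]\big)$. The trace bound follows from \eqref{eq:basic}. The second derivative of $y\mapsto e^{yr-y^2}$ is at most $e^{r^2/4}\sup_zz^2e^{-z^2/4}\le2e^{r^2/4}$, so
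\[
e^{yr-y^2}\le1+yr+y^2e^{r^2/4}.
\]
Taking $r=r_i$ and $y=\sigma_i\la b,U_i\ra$ shows that, for every $\F_{i-1}$-measurable vector $b$,
\begin{equation}\label{eq:super}
\E_{i-1}\exp\big(\la b,X_i\ra-b^\top C_ib\big)\le1.
\end{equation}

Fix vectors $b_i$, and put $\xi_i=\la b_i,X_i\ra$, $s_i=(b_i^\top C_ib_i)^{1/2}$ and $S=(\sum_is_i^2)^{1/2}$. Note that $|\xi_i|\le r_is_i$. For $j,\kappa\in[n]$, let $\lambda_{j\kappa}=t/(\kappa s_j)$, or $0$ if $s_j=0$. This is $\F_j$-measurable. By \eqref{eq:super} and a union bound, outside an event of probability $4n^2e^{-t^2}$ we have
\[
\max_ir_i\le2t,\qquad \lambda_{j\kappa}\Big|\sum_{i>j}\xi_i\Big|\le\lambda_{j\kappa}^2S^2+t^2\quad\text{for all }j,\kappa.
\]
If $S>0$, take the first $j$ with $s_j\ge S/n$, and take $\kappa=\lceil S/s_j\rceil$. Then $\sum_{i\le j}s_i\le2S$ and $S\le\kappa s_j\le2S$. So $|\sum_{i\le j}\xi_i|\le4tS$ and $|\sum_{i>j}\xi_i|\le3tS$. If $S=0$, all $\xi_i$ vanish. Therefore
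\begin{equation}\label{eq:scalar}
\Pr\Big(\Big|\sum_i\xi_i\Big|>7tS\Big)\le4n^2e^{-t^2}.
\end{equation}

Finally, take $b_i=B_i^\top\Gamma$ for an independent $\Gamma\sim N(0,I_d)$. Given $\F_n$, with probability at least $\Pr(|g|\ge\frac12)-\frac14>\frac13$ we have both
\[
\Big|\sum_i\xi_i\Big|\ge\frac12\Big\|\sum_iB_iX_i\Big\|\qquad\text{and}\qquad S^2\le4\sum_i\tr(B_iC_iB_i^\top).
\]
The claim now follows from \eqref{eq:scalar} and Fubini's theorem.
\end{proof}

\section{Polynomials of Martingales with SubGaussian Norm}\label{sec:main}

\paragraph{Rotation-invariant polynomials.}
For vectors $x=(x_1,\dots,x_n)$ of any common dimension, let $G(x)=(\la x_i,x_j\ra)_{i,j\le n}$ be their Gram matrix. The polynomials invariant under the orthogonal group are those of the form $F(G(x))$. Our tool for them is Krivine's form of Grothendieck's inequality.

\begin{theorem}[\cite{Kri}; see also \cite{AN}]\label{thm:kri}
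Let $K=\pi/(2\log(1+\sqrt2))<2$. For each $d$ there are a probability measure $\tau$ and signs $\varphi_\theta(x),\psi_\theta(x)\in\{\pm1\}$, jointly measurable in $(\theta,x)$, such that
\[
\la x,y\ra=K\int\varphi_\theta(x)\psi_\theta(y)\,\tau(d\theta)\qquad\text{for all unit vectors }x,y\in\R^d.
\]
\end{theorem}

Extensions of Grothendieck's inequality to products of inner products go back to Blei \cite{Blei}. The following one preserves the martingale property and uses the least possible dimension.

\begin{theorem}[Dimension reduction]\label{thm:reduce}
Let $X$ be a martingale difference sequence in $\R^d$, and let $m\ge1$. There are martingale difference sequences $Z^\omega$ in $\R^m$, on the same filtration, and a deterministic signed measure $\nu$ of total variation at most $30^m$, such that almost surely
\[
\norm{Z_i^\omega}\le\norm{X_i}+\E_{i-1}\norm{X_i}\qquad\text{and}\qquad F(G(X))=\int F(G(Z^\omega))\,\nu(d\omega)
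\]
for every polynomial $F$ of degree at most $m$. If $X$ satisfies Condition~\ref{cond}, then so does each $Z^\omega$, with parameters $4\sigma_i$.
\end{theorem}
\begin{proof}
Extend $\varphi_\theta$ and $\psi_\theta$ to $\R^d$ by positive homogeneity. The identity of Theorem~\ref{thm:kri} then holds for all $x,y$. Let $\mu_i$ be the conditional law of $X_i$ given $\F_{i-1}$, and set
\[
a_i^\theta=\varphi_\theta(X_i)-\int\varphi_\theta\,d\mu_i,\qquad b_i^\theta=\psi_\theta(X_i)-\int\psi_\theta\,d\mu_i.
\]
These are scalar martingale differences, bounded by $\norm{X_i}+\E_{i-1}\norm{X_i}$. Although $\varphi_\theta$ and $\psi_\theta$ are nonlinear, centering them does not disturb the identity. Indeed, Fubini's theorem gives, for all $i,j$ including $i=j$,
\[
K\int a_i^\theta b_j^\theta\,\tau(d\theta)=\Big\la X_i-\int x\,d\mu_i,\;X_j-\int y\,d\mu_j\Big\ra=\la X_i,X_j\ra.
\]
Put $\xi^{\theta,\pm}=(a^\theta\pm b^\theta)/2\in\R^n$, and add one further sequence $\xi^{*}=0$. Let $\lambda$ be the signed measure equal to $\pm K\tau$ on the indices $(\theta,\pm)$, with unit mass at $*$. It has total mass $1$ and total variation less than $5$, and
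\begin{equation}\label{eq:rankone}
G(X)=\int\xi^\alpha(\xi^\alpha)^\top\,\lambda(d\alpha).
\end{equation}

For $1\le r\le m$ and $\omega=(\alpha_1,\dots,\alpha_r)$, define
\[
Z_i^\omega=r^{-1/2}(\xi_i^{\alpha_1},\dots,\xi_i^{\alpha_r},0,\dots,0)\in\R^m.
\]
This obeys the stated norm bound, and $G(Z^\omega)=\frac1r\sum_{s\le r}\xi^{\alpha_s}(\xi^{\alpha_s})^\top$.

We claim that $\Lambda(r)=\int F(G(Z^\omega))\,\lambda^{\otimes r}(d\omega)$ is a polynomial in $1/r$ of degree at most $m-1$, with constant term $F(G(X))$. This is clear for constant $F$, so let $F$ be homogeneous of degree $j\in[m]$. Expand $F$ multilinearly, and group the tuples $(s_1,\dots,s_j)\in[r]^j$ by their pattern of equalities. A pattern with $\ell$ distinct values contributes $r^{-j}r(r-1)\cdots(r-\ell+1)$ times an integral. That integral does not depend on $r$, because $\lambda$ has mass $1$. The coefficient has degree at most $j-1$ in $1/r$, and its constant term is $1$ if $\ell=j$ and $0$ otherwise. For $\ell=j$ the integral equals $F(G(X))$ by \eqref{eq:rankone}. This proves the claim.

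Lagrange interpolation from the points $1,\frac12,\dots,\frac1m$ to $0$, as in Richardson extrapolation, gives
\[
F(G(X))=\sum_{r=1}^mw_r\Lambda(r),\qquad w_r=\frac{(-1)^{m-r}r^m}{r!\,(m-r)!}.
\]
Take $\nu=\sum_rw_r\lambda^{\otimes r}$. Its total variation is at most $5^m2^mm^m/m!\le30^m$.

Under Condition~\ref{cond}, \eqref{eq:basic} gives $\norm{Z_i^\omega}\le\norm{X_i}+2\sigma_i$. This implies the $\nSG(4\sigma_i)$ tail bound for $t\ge4\sigma_i$, and for smaller $t$ the bound is trivial.
\end{proof}

The dimension $m$ cannot be lowered, since an $m\times m$ minor of $G$ vanishes identically in $\R^{m-1}$. Also, the case $m=1$ with $X_i=\varepsilon_iu_i$, for fixed unit vectors $u_i$, gives back Grothendieck's inequality.

\begin{corollary}[Gaussian comparison]\label{cor:gauss}
Let $P(x)=F(G(x))$, where $F$ is a homogeneous polynomial of degree $m$ with coefficients in a normed space. Suppose that $\norm{P(x)}$ is convex in each $x_i$ separately, as it is when $P$ is affine in each $x_i$. Fix $\sigma_1,\dots,\sigma_n$, and let $\Gamma_i\sim N(0,\sigma_i^2I_m)$ be independent. For all $p\ge1$ and $d\ge m$,
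\[
(2m)^{-m}\norm{P(\Gamma)}_{L_p}\le\sup_X\norm{P(X)}_{L_p}\le c^m\norm{P(\Gamma)}_{L_p},
\]
where $X$ ranges over the sequences in $\R^d$ satisfying Condition~\ref{cond}. The upper bound holds for every $d$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:reduce} and Minkowski's inequality, $\norm{P(X)}_{L_p}\le30^m\sup_\omega\norm{P(Z^\omega)}_{L_p}$. The function $\norm{P}^p$ is separately convex, and stays so when some arguments are averaged over independent Gaussians. Lemma~\ref{lem:line}, applied conditionally, therefore lets us replace $Z_i^\omega$ by $96\,\Gamma_i$ for $i=n,n-1,\dots,1$. This gives the upper bound.

For the lower bound, take $X_i=\Gamma_i/\sqrt{2m}$, padded with zeros. It is $\nSG(\sigma_i)$, because $\E e^{\norm{X_i}^2/(2\sigma_i^2)}\le\E e^{g^2/4}=\sqrt2$ by Jensen's inequality.
\end{proof}

For real multilinear $P$, Lata\l a's theorem \cite{Lat} evaluates $\norm{P(\Gamma)}_{L_p}$ up to constants depending on $m$, so the worst case is explicit. For $m=1$ and $\sigma_i=1$, the corollary says that for any bounded set $\mathcal A$ of matrices,
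\[
\Big\|\sup_{a\in\mathcal A}\Big|\sum_{i<j}a_{ij}\la X_i,X_j\ra\Big|\Big\|_{L_p}\le c\,\Big\|\sup_{a\in\mathcal A}\Big|\sum_{i<j}a_{ij}g_ig_j\Big|\Big\|_{L_p}.
\]
Thus the Gaussian estimates of \cite{ALM,BMM} apply to the left side in every dimension. The corollary also covers $P(x)=\norm{\sum_{i_1<\dots<i_m}a_{i_1\dots i_m}x_{i_1}\otimes\dots\otimes x_{i_m}}^2$, with the Hilbert--Schmidt norm.

\paragraph{Quadratic forms.}
We now drop rotation invariance. Let $A=(A_{ij})$ be a symmetric matrix made of $d\times d$ blocks, with $A_{ii}=0$. Define
\[
Q(x)=\sum_{i<j}\la x_j,A_{ji}x_i\ra,\qquad \tri{A}^2=\sum_{i=1}^n\Big\|\sum_{j>i}A_{ji}^\top A_{ji}\Big\|,\qquad D=\mathrm{diag}(\sigma_1I_d,\dots,\sigma_nI_d).
\]
Replacing each operator norm in $\tri{A}^2$ by a trace would give half the squared Frobenius norm, which can be $d$ times larger.

\begin{theorem}[Hanson--Wright type inequality]\label{thm:quad}
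Let $X$ satisfy Condition~\ref{cond}, and let $\delta\in(0,1)$.
\begin{enumerate}
\item If the $\sigma_i$ are fixed, then with probability at least $1-\delta$,
\[
|Q(X)|\le c\Big(\tri{DAD}\sqrt{\log\tfrac2\delta}+\norm{DAD}\log\tfrac2\delta\Big).
\]
\item In general, for fixed $v,b>0$, with probability at least $1-\delta$ we have $\tri{DAD}>v$, or $\norm{DAD}>b$, or
\[
|Q(X)|\le c\Big(v\sqrt{\log(2n)\log\tfrac2\delta}+b\log\tfrac2\delta\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1, let $v=\tri{DAD}$ and $b=\norm{DAD}$. Put $L=\log(2/\delta)$. Suppose that the event
\[
E=\{Q(X)>t,\ \tri{DAD}\le v,\ \norm{DAD}\le b,\ \textstyle\max_i\sigma_i\le s\}
\]
has probability greater than $\delta/2$. The bound $s<\infty$ serves only to make the terms below integrable. Apply Lemma~\ref{lem:cond} to $E$, and put $N_j=\sum_{i<j}A_{ji}Y_i$. Then
\[
Q(X)=\sum_j\Big\la Y_j,\sum_{i<j}A_{ji}X_i\Big\ra+\sum_j\la H_j,\sigma_jN_j\ra+\frac12H^\top DADH.
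\]
The first sum has mean zero under $\tP$. Since $\tP(E)=1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:key}
t<\tE Q(X)\le c\sqrt L\,\Big(\tE\sum_j\sigma_j^2\norm{N_j}^2\Big)^{1/2}+cbL.
\end{equation}
Let $T_i=\sum_{j>i}\sigma_j^2A_{ji}^\top A_{ji}$, so that $\sum_i\sigma_i^2\norm{T_i}=\tri{DAD}^2$.

If the $\sigma_i$ are fixed, orthogonality of martingale differences gives
\[
\tE\sum_j\sigma_j^2\norm{N_j}^2=\sum_i\tE\, Y_i^\top T_iY_i\le cv^2.
\]

If they are random, apply Lemma~\ref{lem:proxy} to $Y$ under $\tP$, and put $S_j^2=\sum_{i<j}\tr(A_{ji}C_iA_{ji}^\top)$. A union bound over $j$, followed by integration of the tail, gives $\tE\max_j(\norm{N_j}^2/S_j^2)\le c\log(2n)$. The same matrices $C_i$ serve for every $j$, so on $E$,
\[
\sum_j\sigma_j^2S_j^2=\sum_i\tr(C_iT_i)\le c\sum_i\sigma_i^2\norm{T_i}\le cv^2.
\]
Hence $\tE\sum_j\sigma_j^2\norm{N_j}^2\le cv^2\log(2n)$.

In either case \eqref{eq:key} fails when $t$ is the asserted bound. So $\Pr(E)\le\delta/2$ for that $t$. Let $s\to\infty$, and repeat the argument for $-A$.
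\end{proof}

Both parts are tight, and the first is tight for each matrix separately. For that statement it suffices to take $\sigma_i=1$, since fixed scales can be absorbed into $A$.

\begin{theorem}[Lower bounds]\label{thm:quadlow}
\leavevmode
\begin{enumerate}
\item For every $A$ and every $0<\delta\le10^{-4}$, there is a sequence $X$ satisfying Condition~\ref{cond} with $\sigma_i=1$ such that, with probability at least $\delta$,
\[
|Q(X)|\ge\frac1{80}\Big(\tri{A}\sqrt{\log\tfrac1\delta}+\norm{A}\log\tfrac1\delta\Big).
\]
\item Let $N\ge1$, $n=2^N(N+2^N)$ and $d=1$. There are $A$ and $X$ satisfying Condition~\ref{cond} such that $\tri{DAD}$ is a constant $v>0$, $\norm{DAD}=2^{-N/2}v$, and $Q(X)$ is a centered Gaussian with standard deviation $v\sqrt N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, put $L=\log(1/\delta)$. It suffices to attain each of the two terms with constant $1/40$.

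We start with $\norm{A}L$. Take a unit eigenvector $(t_1u_1,\dots,t_nu_n)$ of $A$, with $\norm{u_i}=1$ and eigenvalue $\pm\norm{A}$. Let $X_i=g_iu_i$. The vector $(t_i)$ is an eigenvector of the matrix $(\la u_i,A_{ij}u_j\ra)$ with the same eigenvalue. So $Q(X)=\pm\frac12\norm{A}\gamma^2+W$, where $\gamma=\sum_it_ig_i$ is standard Gaussian and independent of $W$. For every real $w$, \eqref{eq:gauss} gives
\[
\Pr(|\gamma^2-w|\ge L/6)\ge\min\{\Pr(\gamma^2\ge L/2),\Pr(\gamma^2\le L/6)\}\ge\delta.
\]
Thus $|Q(X)|\ge\norm{A}L/12$ with probability at least $\delta$.

For the other term, choose unit vectors $u_i$ with $\sum_{i<j}\norm{A_{ji}u_i}^2=\tri{A}^2$. Averaging over partitions shows that some partition $[n]=S\cup T$ satisfies
\[
a:=\sum_{j\in T}a_j\ge\tfrac14\tri{A}^2,\qquad\text{where }a_j=\sum_{i\in S,\,i<j}\norm{A_{ji}u_i}^2.
\]
For $i\in S$ let $X_i=\varepsilon_iu_i$. For $j\in T$ put
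\[
w_j=\sum_{i\in S,\,i<j}A_{ji}X_i,\qquad w_j'=\sum_{i\in S,\,i>j}A_{ji}X_i,\qquad U_j=\frac{w_j}{\norm{w_j}},\qquad X_j=g_jU_j.
\]
Each $U_j$ is predictable, so Condition~\ref{cond} holds. The terms of $Q(X)$ that join $S$ to $T$ add up to $R=\sum_{j\in T}g_js_j$, where $s_j=\norm{w_j}+\la U_j,w_j'\ra$. Changing the sign of all $g_j$ preserves the law of $X$, negates $R$, and fixes $Q(X)-R$. Hence $\Pr(|Q(X)|\ge t)\ge\frac12\Pr(|R|\ge t)$.

We have $\E\norm{w_j}^2=a_j$ and $\E\norm{w_j}^4\le3a_j^2$. By the Paley--Zygmund inequality, $\norm{w_j}^2\ge a_j/2$ with probability at least $1/12$. Since $w_j'$ is symmetric and independent of $w_j$, we get $\Pr(s_j^2\ge a_j/2)\ge1/24$. The variable $\sum_{j\in T}a_j1\{s_j^2\ge a_j/2\}$ lies in $[0,a]$ and has mean at least $a/24$. So it is at least $a/48$ with probability at least $1/48$, and in that case $\sum_js_j^2\ge\tri{A}^2/384$. Given the signs, $R$ is Gaussian with variance $\sum_js_j^2$. By \eqref{eq:gauss},
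\[
\Pr\big(|Q(X)|\ge\tri{A}\sqrt L/40\big)\ge\tfrac1{96}\Pr(|g|\ge\sqrt L/2)\ge\delta.
\]

For part 2, begin with $X_i=\varepsilon_i$ and $\sigma_i=1$ for $i\le N$. Follow these by one variable for each $z\in\{\pm1\}^N$, with $\sigma_z=1\{z=\varepsilon\}$ and $X_z=\sigma_zg_z$. Let $A_{zi}=A_{iz}=z_i$, with all other entries zero. Then $Q(X)=Ng_\varepsilon$, while $\tri{DAD}=\norm{DAD}=\sqrt N$. Concatenate $2^N$ independent copies, with $A$ block diagonal. This gives $v^2=N2^N$, $\norm{DAD}=\sqrt N$, and variance $N^22^N=Nv^2$.
\end{proof}

For an example, let $n=d+1$, $\sigma_i=1$ and $Q(x)=\sum_{i\le d}\la x_i,e_1\ra\la x_{d+1},e_i\ra$. Here $\norm{A}=1$ and $\tri{A}=\sqrt d$, so a martingale can make $Q$ of order $\sqrt d$. Independent vectors have $\E Q^2\le16$. If $x_{d+1}$ is revealed first, then $\tri{A}=1$, and $Q$ is of constant order for all martingales too.

\paragraph{Higher degrees.}
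Let $k\ge2$, and consider
\[
P(x)=\sum_{I=(i_1<\dots<i_k)}A_I(x_{i_1},\dots,x_{i_k}),
\]
where each $A_I$ is a $k$-linear form on $\R^d$. We regard an $\ell$-linear form $M$ as a $d\times d^{\ell-1}$ matrix, with rows indexed by its last argument. We write $M[u]$ for the form obtained by setting its first argument to $u$. Define
\[
\norm{A_I}_\flat=\sup_{\norm{u}=1}\norm{A_I[u]},\qquad V=\sum_I\sigma_I^2\norm{A_I}_\flat^2,\qquad \sigma_I=\prod_{i\in I}\sigma_i.
\]
For $k=2$ and $k=3$, $\norm{A_I}_\flat$ is the injective norm, that is, the largest value of $A_I$ on unit vectors. For independent $X_i$, orthogonality gives $\E P(X)^2\le4^kV$ in every dimension. For martingales we use the smoothness of the Schatten norms $\norm{\cdot}_{S_p}$, an approach to matrix concentration found in \cite{Naor,HNTW}.

\begin{theorem}[\cite{BCL}]\label{thm:bcl}
For $p\ge2$ and matrices $M,N$ of the same size,
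\[
\big(\E\norm{M+\varepsilon N}_{S_p}^p\big)^{2/p}\le\norm{M}_{S_p}^2+(p-1)\norm{N}_{S_p}^2.
\]
\end{theorem}

\begin{theorem}[Hoeffding type inequality of degree $k$]\label{thm:high}
If $X$ satisfies Condition~\ref{cond} with fixed $\sigma_i$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|P(X)|\le c^k\sqrt V\,\log\frac2\delta\,\Big(\log\frac{2d}\delta\Big)^{(k-2)/2}.
\]
Conversely, for each $k$ there is $c_k>0$ with the following property. For every $d$ and $0<\delta\le\frac12$, there are $P$ and $X$, with $V>0$, for which the reverse inequality with $c_k$ in place of $c^k$ holds with probability at least $\delta$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:bcl} also holds with $g$ in place of $\varepsilon$. To see this, iterate it along $(\varepsilon_1+\dots+\varepsilon_\ell)/\sqrt\ell$ using the triangle inequality in $L_{p/2}$, and let $\ell\to\infty$.

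Let $T_i$ be predictable linear maps from $\R^d$ to matrices of rank at most $\rho$, and put $\norm{T_i}=\sup_{\norm{u}=1}\norm{T_i(u)}$. By Lemma~\ref{lem:line}, the sums $W_i=\sum_{j\le i}T_j(X_j)$ satisfy
\[
\E_{i-1}\norm{W_i}_{S_p}^p\le\big(\norm{W_{i-1}}_{S_p}^2+24^2p\,\rho^{2/p}\sigma_i^2\norm{T_i}^2\big)^{p/2}.
\]
The triangle inequality in $L_{p/2}$ and induction give
\begin{equation}\label{eq:step}
\norm{W_n}_{L_p}^2\le24^2p\,\rho^{2/p}\sum_i\sigma_i^2\norm{T_i}_{L_p}^2.
\end{equation}

For increasing tuples $J$, define $M_J=A_J$ if $|J|=k$, and recursively
\[
M_J=\sum_{i<\min J}M_{(i,J)}[X_i],\qquad\text{with }\min\emptyset=n+1.
\]
Each $M_{(i,J)}$ is $\F_{i-1}$-measurable, and $M_\emptyset=P(X)$. Put $s_0(p)^2=V$, and $s_r(p)^2=\sum_{|J|=k-r}\sigma_J^2\norm{M_J}_{L_p}^2$ for $1\le r\le k$. We have $\norm{M[u]}\le\norm{M}$ for unit $u$. So \eqref{eq:step}, together with the definition of $\norm{\cdot}_\flat$ when $r=1$, yields
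\[
s_r(p)\le24\sqrt p\,\rho_r^{1/p}\,s_{r-1}(p).
\]
Here $\rho_r=d$ for $r\le k-2$. In the last two steps $M_J$ is a vector or a scalar, so $\rho_{k-1}=\rho_k=1$. With $q=p+\log d$,
\[
\norm{P(X)}_{L_p}\le24^2p\,s_{k-2}(p)\le24^2p\,s_{k-2}(q)\le24^2p\,(24e\sqrt q)^{k-2}\sqrt V.
\]
Markov's inequality with $p=\max\{2,\log(1/\delta)\}$ proves the upper bound.

For the converse take all $\sigma_i=1$, and put $L=\log(2/\delta)$ and $N=\lfloor\log_2d\rfloor$. First let $X_i=g_ie_1$ and $P(x)=\prod_{i\le k}\la x_i,e_1\ra$. Then $V=1$, and \eqref{eq:gauss} gives $|P(X)|\ge c_kL^{k/2}$ with probability at least $\delta$. This suffices if $k=2$, if $N<k$, or if $\log d\le L$.

Otherwise, label $2^N$ of the basis vectors as $e_z$, for $z\in\{\pm1\}^N$. Let
\[
X_i=\varepsilon_ie_1\quad(i\le N),\qquad X_{N+1}=g_1e_\varepsilon,\qquad X_{N+2}=g_2e_\varepsilon.
\]
For each $J\subseteq[N]$ with $|J|=k-2$, put
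\[
A_{(J,N+1,N+2)}(y_1,\dots,y_k)=\prod_{s\le k-2}\la y_s,e_1\ra\cdot\sum_z\Big(\prod_{i\in J}z_i\Big)\la y_{k-1},e_z\ra\la y_k,e_z\ra,
\]
and let the other coefficients vanish. The last factor is a diagonal matrix with entries in $\{0,\pm1\}$, so each of these forms has $\flat$-norm $1$. Each contributes exactly $g_1g_2$ to $P(X)$. Thus $V=\binom N{k-2}$ and $P(X)=Vg_1g_2$. By \eqref{eq:gauss}, with probability at least $\delta$,
\[
|P(X)|\ge c_k\sqrt V\,L\,(\log d)^{(k-2)/2}.
\]
Since $\log(2d/\delta)\le2\log d$ in this case, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conc}
A norm-subGaussian martingale can exploit a high dimension by choosing its directions from the past. For a rotation-invariant polynomial of degree $2m$, dimensions beyond $m$ gain at most a factor $c^m$. For a quadratic form, the gain is measured by $\tri{A}$, with no further dimension factor. For cubic forms, the factor $\sqrt{\log(2d/\delta)}$ of \cite{JNGKJ}, which is removable for sums, is necessary.

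Theorem~\ref{thm:high} has two limitations. It is tight in the worst case over coefficients, whereas Corollary~\ref{cor:gauss} and part 1 of Theorem~\ref{thm:quad} are tight for each polynomial. Also, for $k\ge4$ the norm $\norm{\cdot}_\flat$ can exceed the injective norm. We have not determined the dimension factor for the injective norm in those degrees. That question contains the problem of bounding the injective norm of a random sum of tensors of order $k-1$.

\end{document}
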